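# SHARP HÖLDER STABILITY OF LOCAL MINIMIZERS OF TAME REGULARIZED LEAST SQUARES FOR GENERIC OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider objective functions $\|Lx-y\|^2+\Phi(x)$, where $L$ is a $q\times p$ matrix and $\Phi$ may be nonconvex and nonsmooth. For injective $L$ and a class of piecewise smooth $\Phi$, Durand and Nikolova showed that local minimizers are stable when the data $y$ avoid a negligible set. We prove that for generic $L$ a weaker form of stability holds at all data. Let $\Phi$ be lower semicontinuous and definable in an o-minimal structure, and put $n=\min\{p,q\}$. If $q<p$, leave out the points with $Lx=y$. Then, for $L$ outside a closed negligible set and for *every* $y$, each local minimizer is strict and Hölder stable with exponent $1/(n+1)$, there are at most $n+1$ global minimizers, and the Łojasiewicz exponent is at most $(n+1)/(n+2)$. The last two bounds, and the Hölder exponent along continuous branches of minimizers, are optimal for all $p$ and $q$. The stability results extend to $\mathcal C^\infty$ potential functions with an arbitrarily small loss in the exponent. They also extend to certain structured families of injective operators, with $2^p$ in place of $n+1$.

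**Key words.** stability analysis, regularized least squares, nonconvex regularization, generic operator, o-minimal structure, Łojasiewicz exponent

## 1. Introduction

A common way of estimating a signal or an image $x\in\mathbb R^p$ from data $y\in\mathbb R^q$ is to compute a local minimizer of

$$\mathcal E(x,y):=\|Lx-y\|^2+\Phi(x). \tag{1}$$

The matrix $L\in\mathbb R^{q\times p}$ models the acquisition, and $\Phi:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ carries prior information and constraints. A typical choice is

$$\Phi(x)=\sum_i\phi_i(\|G_ix\|), \tag{2}$$

where the $G_i$ are difference operators. The potential functions $\phi_i$ are often nonconvex or nonsmooth, such as $t^\alpha$, $t/(1+t)$, $1-e^{-t^2}$ or $\min\{t^2,1\}$. We study how the local minimizers respond to changes in $y$. Throughout,

$$n:=\min\{p,q\}.$$

Durand and Nikolova [6] treated injective $L$ and a class of piecewise smooth $\Phi$. They proved that, outside a negligible set of data, every local minimizer is strict and lies on a smooth branch. Global minimizers are the subject of [7]. Drusvyatskiy, Ioffe and Lewis [5] obtained such conclusions for all lower semicontinuous semialgebraic functions under a generic linear perturbation. These theorems give no information at the exceptional data, and no uniform estimate near them.

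Some results valid for all data are known for particular models. The lasso has a unique solution for almost every matrix [17], and there is a partial extension to the generalized lasso [1]. Global minimizers of $\ell_0$-regularized least squares are always strict [14]. For a large class of convex $\Phi$, Lipschitz stability at a given datum is characterized in [3]. For nonconvex $\Phi$, the general tool at a degenerate datum is the Łojasiewicz inequality. For a polynomial of degree $m$, its exponent is at most $1-1/(m(3m-3)^{p-1})$ [4], and an exponential dependence on $p$ cannot be avoided [10].

We fix a definable $\Phi$, ask $L$ to be generic, and let $y$ be arbitrary. Injectivity is not required, but when $q<p$ the points with $Lx=y$ have to be left out. We prove that every other local minimizer is strict and Hölder stable with exponent $1/(n+1)$, and that the Łojasiewicz exponent is at most $1-1/(n+2)$ (Theorem 3.1). These exponents do not depend on the degree or the singularities of $\Phi$. Moreover, the Hölder exponent improves to $1/(d+1)$ outside a set of data of codimension $d+1$ (Theorem 3.2). Stability for almost all data is thus the case $d=0$ of a scale which ends at $d=n$ with an empty exceptional set.

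Our exponents are those which transversality theory predicts for a generic smooth family with $n$ parameters; see [11] for distance-squared functions of generically embedded manifolds. In that theory one perturbs in a function space and relies on smoothness. Here $\Phi$ is never perturbed, and it need not be continuous.

The proof differentiates a degenerate configuration with respect to $L$, and finds that affine functions must be closed under multiplication on it. This mechanism is akin to Mather's treatment of generic projections [12] and to Ran's secant lemma [15]. We develop a quantitative form of it for approximate critical points of nonsmooth functions (Proposition 3.6). The passage to $\mathcal C^\infty$ potentials uses Yomdin's method of local polynomial approximation [20].

## 2. Motivation and definitions

A negligible set of data cannot always be ignored. Quantized data themselves form a negligible set. Data that vary continuously, as in a continuation method, may have to cross an exceptional hypersurface. Finally, the Lipschitz constant of a smooth branch can blow up near such a hypersurface. We therefore look for a modulus of continuity that holds up to and on the exceptional set.

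The following notion is adapted from [6].

**Definition 2.1.** *A map $\mathcal X:O\to\mathbb R^p$, where $O\subset\mathbb R^q$, is a minimizer function if $\mathcal X(y)$ is a local minimizer of $\mathcal E(.,y)$ for each $y\in O$. It is a continuous branch if, in addition, $\mathcal X$ and $\Phi\circ\mathcal X$ are continuous.*

Minimizers are always understood to belong to $\operatorname{dom}\Phi=\{\Phi<\infty\}$. Three examples indicate what can be expected.

**Example 1.** Let $p=q=1$, with $\Phi(x)=2|x|-x^2$ for $|x|\le1$ and $\Phi(x)=1$ otherwise. If $L=1$ and $y=1$, the whole interval $[0,1]$ consists of minimizers [6, Example 1]. If $L^2\notin\{0,1\}$, no quadratic piece of $\mathcal E(.,y)$ is constant, so all local minimizers are strict for all $y$. The exceptional data are due to a special value of $L$.

**Example 2.** We write $x[j]$ for the coordinates of $x$. Let $\Phi$ vanish on the curve $\{x:x[j+1]=x[j]^2,\ 1\le j<p\}$ and be infinite elsewhere. Let $L=\operatorname{diag}(w)$ be invertible. Choose $y[1]=0$ and $2w[j+1]y[j+1]=w[j]^2$. On the curve,

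$$\mathcal E(x,y)=w[p]^2\,x[1]^{2^p}+\|y\|^2 .$$

Hence a strict minimizer can be very flat for special operators. Nested powers of this kind are classical, see [10].

**Example 3.** If $q<p$ and $\Phi$ is constant near $x$, then $x$ is a nonstrict local minimizer of $\mathcal E(.,Lx)$ for every $L$.

The last example is the reason for the next definition.

**Definition 2.2.** *A point $x\in\operatorname{dom}\Phi$ is admissible for $y$ if $L$ is injective or $Lx\ne y$. For $R\ge1$, it is $R$-admissible for $y$ if $\|x\|\le R$, $\|y\|\le R$, and either $L$ is injective or $\|Lx-y\|\ge1/R$.*

We measure stationarity by the *slope*

$$\sigma(x,y):=\limsup_{x'\to x}\frac{\max\{\mathcal E(x,y)-\mathcal E(x',y),0\}}{\|x-x'\|},\qquad x\in\operatorname{dom}\Phi .$$

It equals the norm of the gradient wherever the gradient exists. We call $x$ a *critical point* of $\mathcal E(.,y)$ if $\sigma(x,y)=0$. Every local minimizer is critical.

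Adding a function that is $\ell$-Lipschitz near $x$ changes the slope by at most $\ell$. In particular,

$$\sigma(x,y)\le\sigma(x,y')+2\|L\|\,\|y-y'\|. \tag{3}$$

Suppose that $t\mapsto x(t)$ and $t\mapsto\mathcal E(x(t),y)$ are differentiable at $t$ and that the slope at $x(t)$ is finite. Using increments of both signs, we get

$$\Big|\frac{d}{dt}\mathcal E(x(t),y)\Big|\le\sigma(x(t),y)\,\|x'(t)\|. \tag{4}$$

**Remark 1.** Admissibility is a mild restriction. Let $\Phi$ be as in (2), with $\phi_i'>0$ on $(0,\infty)$, and let $x$ be a critical point with $Lx=y$. Applying (4) to $t\mapsto tx$ at $t=1$ gives $G_ix=0$ for all $i$. For first-order differences on a connected grid, only the exact fit of a constant image is left out.

We fix an o-minimal structure on the real field [8], and "definable" or "tame" refers to this structure. One may think of semialgebraic sets. We use two assumptions, the second being weaker.

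**H1.** *$\Phi$ is lower semicontinuous and definable.*

**H2.** *$\Phi=\Psi+g\circ T$, where $\Psi$ satisfies H1, $T:\mathbb R^p\to\mathbb R^s$ is definable and locally Lipschitz, and $g\in\mathcal C^\infty(\mathbb R^s)$.*

By Wilkie's theorem [19], H1 covers (2) with any of the potential functions listed in [6, (5)]. It also covers $\ell_0$ and rank penalties, closed semialgebraic constraints, and neural networks with ReLU or sigmoid activations. H2 covers every $\mathcal C^\infty$ function, and every function (2) with $\phi_i\in\mathcal C^\infty([0,\infty))$.

We use the following standard facts [8].

* **(F1)** Sets and functions described by first-order formulas in definable ones are definable. A definable family of nonempty sets has a definable selection. A point in the closure of a definable set is the limit of a definable curve in that set.
* **(F2)** For each $m$, definable sets and functions admit finite $\mathcal C^m$ cell decompositions. In particular, a definable function on $Z\subset\mathbb R^D$ is $\mathcal C^1$ on an open subset of $\mathbb R^D$ that differs from $Z$ by a negligible set. A negligible definable set has negligible closure, and a discrete one is finite. A definable set has dimension at least $e$ if and only if one of its coordinate projections to $\mathbb R^e$ has interior points.
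* **(F3)** For a definable family of functions of one variable, there is $N$ such that the domain of each member splits into at most $N$ points and open intervals, the function being $\mathcal C^1$ and monotone on each interval.

"Negligible" and "almost every" refer to Lebesgue measure. We denote by $\Pi_Y$ the orthogonal projection onto a subspace $Y$. The letters $C$ and $c$ stand for positive constants which may change from line to line.

## 3. Definable objective function

The main result of the paper is the following.

**Theorem 3.1.** *Suppose that H1 holds and put $\gamma:=n+1$. There is a closed negligible set $\mathcal N\subset\mathbb R^{q\times p}$ such that the following statements hold for every $L\notin\mathcal N$ and every $y\in\mathbb R^q$.*

*(i) If distinct admissible critical points of $\mathcal E(.,y)$ have the same value, then their images under $L$ form an affinely independent family. In particular, there are at most $n+1$ admissible global minimizers.*

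*(ii) If $\hat x$ is admissible for $y$, there is $c>0$ such that*
$$\sigma(x,y)\ge c\,\|x-\hat x\|^{\gamma}\quad\text{for all }x\in\operatorname{dom}\Phi\text{ near }\hat x .$$

*(iii) Every admissible local minimizer $\hat x$ of $\mathcal E(.,y)$ is strict. It has a neighborhood $U$ on which*
$$\mathcal E(x,y)\ge\mathcal E(\hat x,y)+c\,\|x-\hat x\|^{\gamma+1}.$$
*For all $y'$ near $y$, the function $\mathcal E(.,y')$ has a local minimizer in $U$, and each of its critical points $x'\in U$ satisfies*
$$\|x'-\hat x\|\le C\,\|y'-y\|^{1/\gamma}.$$

*(iv) For each $R$ there is $C$ with the following property. If $\mathcal X$ is a continuous branch on a convex set $O$, and $\mathcal X(z)$ is $R$-admissible for $z$ at every $z\in O$, then*
$$\|\mathcal X(z)-\mathcal X(z')\|\le C\,\|z-z'\|^{1/\gamma}\quad\text{for all }z,z'\in O.$$

*(v) If $\hat x$ is admissible for $y$, there is $c>0$ such that*
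$$\sigma(x,y)\ge c\,|\mathcal E(x,y)-\mathcal E(\hat x,y)|^{\gamma/(\gamma+1)}$$
*whenever $(x,\Phi(x))$ is close enough to $(\hat x,\Phi(\hat x))$.*

**Remark 2.** The constants in (ii), (iii) and (v) depend on $(\hat x,y)$. The constant in (iv) depends only on $\Phi$, $L$ and $R$, so it controls a branch up to the place where the branch disappears. We give no explicit bounds on these constants. Note also that the global minimizer may still jump from one branch to another.

Better exponents hold outside small sets of data. For $0\le d\le n$, let $\Sigma_d(L)$ be the set of those $y$ for which either $d+2$ distinct admissible critical points have the same value, or statement (ii) fails with $\gamma=d+1$. Theorem 3.1 says that $\Sigma_n(L)=\emptyset$.

**Theorem 3.2.** *Suppose that H1 holds. The set $\mathcal N$ can be chosen so that, for every $L\notin\mathcal N$, we also have the following.*

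*(i) For $0\le d<n$, the definable set $\Sigma_d(L)$ has dimension at most $q-d-1$. For $y\notin\Sigma_d(L)$, statements (ii), (iii) and (v) of Theorem 3.1 hold with $\gamma=d+1$.*

*(ii) For each $m$ there is a closed negligible set of data outside which every admissible local minimizer is the value of a $\mathcal C^m$ minimizer function defined on a neighborhood of $y$.*

Before the proofs, we show that the bounds are attained.

**Example 4.** Assume that the first $n$ columns of $L$ are independent, and let $e_j$ be the canonical basis vectors.

(a) Let $\Phi$ vanish on $\{0,e_1,\dots,e_n\}$ and be infinite elsewhere. The data equidistant from $d+2$ given points among $0,Le_1,\dots,Le_n$ form an affine space of dimension $q-d-1$. For $d=n-1$, these data have $n+1$ admissible global minimizers. So Theorems 3.1(i) and 3.2(i) give the best count and the best dimension.

(b) Put $x(t)=(t,t^2,\dots,t^n,0,\dots,0)$. Let $\Phi(x(t))=t^{3n+2}$, and $\Phi=+\infty$ off this curve. Set $F(t)=\|Lx(t)\|^2+t^{3n+2}$. The polynomial $F^{(n+1)}$ has odd degree; let $t_0$ be its largest real root.

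By choosing $y$, we can give arbitrary values to the coefficients of $t,\dots,t^n$ in $\mathcal E(x(t),y)$. Hence there is $y_0$ such that the first $n$ derivatives of $E(t):=\mathcal E(x(t),y_0)$ vanish at $t_0$. Since $E^{(n+1)}=F^{(n+1)}$, we have

$$E'(t_0+\tau)=\tau^n\psi(\tau),$$

where $\psi$ is a polynomial with $\psi(0)=0$ and $\psi>0$ on $(0,\infty)$. For almost every $L$ we have $F^{(n+1)}(0)\ne0$, so $t_0\ne0$. Then $E'(t_0)=0$ forces $Lx(t_0)\ne y_0$, and $x(t_0)$ is admissible.

The slope at $x(t_0+\tau)$ is $|E'(t_0+\tau)|/\|x'(t_0+\tau)\|=O(|\tau|^{n+1})$. So the exponent in Theorem 3.1(ii) cannot be lowered. For $L\notin\mathcal N$, statement (ii) gives $\psi'(0)>0$, whence $E(t_0+\tau)-E(t_0)\sim c\tau^{n+2}$. So the exponent in (v) cannot be lowered either.

Next define $\beta_1(y),\dots,\beta_n(y)$ by

$$2\langle y-y_0,Lx'(t_0+\tau)\rangle=\sum_{j=1}^n\beta_j(y)\tau^{j-1}.$$

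The map $y\mapsto\beta(y)$ is affine and onto $\mathbb R^n$. Let $O$ be the open convex set of those $y$ in a small ball around $y_0$ for which all $\beta_j(y)>0$. Choose $\tau_0$ with $\psi'>0$ on $(0,\tau_0]$. For $y\in O$, the function

$$\tau^{-n}\frac{d}{d\tau}\mathcal E(x(t_0+\tau),y)=\psi(\tau)-\sum_j\beta_j(y)\tau^{j-1-n}$$

has a positive derivative and exactly one zero $\tau(y)$ in $(0,\tau_0)$. Thus $y\mapsto x(t_0+\tau(y))$ is a continuous branch on $O$. We have $\tau(y)\to0$ as $y\to y_0$, while $\tau(y)\ge c\,\beta_1(y)^{1/(n+1)}$. The exponent in (iv) is therefore optimal.

If $n$ is even, $x(t_0)$ is itself a local minimizer, and both exponents in (iii) are optimal. For odd $n$ we make no such claim about (iii).

The proofs rest on four auxiliary statements. They are formulated under H2 so that they can be used again in §4. We adopt the following convention: **$\varepsilon=0$ under H1, and $\varepsilon\in(0,1)$ is arbitrary under H2.**

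Let $L$ and an offset $b\in\mathbb R^q$ depend linearly on a parameter $w\in\mathbb R^D$:

$$L=\sum_{l=1}^Dw[l]\,M_l,\qquad b=\sum_{l=1}^Dw[l]\,b_l. \tag{5}$$

We also fix a linear subspace $Y\subset\mathbb R^q$. The data will range over $b+Y$.

**Definition 3.3.** *Let $k\ge1$ and $R\ge1$. A configuration is a tuple $(y;x_0,\dots,x_k)$ of vectors of norm at most $R$, with $y\in b+Y$ and $x_i\in\operatorname{dom}\Phi$. It is $R$-admissible if each $x_i$ is $R$-admissible for $y$. Its defect is*
$$\Delta:=\max_i\sigma(x_i,y)+\max_{i,j}|\mathcal E(x_i,y)-\mathcal E(x_j,y)| .$$
*It is $(K,\delta)$-balanced if for each $l$ there is $\eta_l\in Y$, with $\|\eta_l\|\le K$, such that the numbers*
$$\langle Lx_i-y,\;M_lx_i-b_l-\eta_l\rangle,\qquad i=0,\dots,k, \tag{6}$$
*differ from one another by at most $K\delta$.*

The number (6) is half the rate of change of $\mathcal E(x_i,y)$ when $w[l]$ varies and the data move with velocity $b_l+\eta_l$. A small defect can persist as $w$ varies only if these rates nearly agree. The first lemma makes this precise; its proof is in the appendix.

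**Lemma 3.4.** *Suppose that H2 holds. For almost every $w$, and for all $k$, $R$ and $\varepsilon$, there is $C$ such that for all $\delta\in(0,1]$, every configuration with $\Delta\le\delta$ is $(C\delta^{-\varepsilon},\delta)$-balanced.*

The numbers (6) do not involve $\Phi$, so the consequences of being balanced are purely algebraic. Given a configuration, a number $\delta>0$ and a finite list $\mathcal B=(v_\mu)$ of polynomials on $\mathbb R^p$, we put, for any function $f$ on $\mathbb R^p$,

$$|f|_{\mathcal B}:=\inf_{(c_\mu)}\Big\{\sum_\mu|c_\mu|+\frac1\delta\max_i\Big|f(x_i)-\sum_\mu c_\mu v_\mu(x_i)\Big|\Big\}. \tag{7}$$

This is a seminorm which depends only on the values $f(x_i)$. Let $\mathcal V$ be the list formed by $1$ and the coordinates of $\Pi_YLx$.

**Lemma 3.5.** *Let $w$ consist of all the entries of $L$ and of $b$. If an $R$-admissible configuration is $(K,\delta)$-balanced, with $K\ge1$, then every monomial $f$ of degree at most $k$ satisfies*
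$$|f|_{\mathcal V}\le CK^{k(k+1)},$$
*where $C$ depends only on $L$, $R$ and $k$.*

*Proof.* Write $r(x)=Lx-y$. Let $\mathcal H$ be the list $(1,x[1],\dots,x[p])$. Clearly $|f|_{\mathcal H}\le C|f|_{\mathcal V}$ for all $f$.

For the entry $(a,j)$ of $L$, the numbers (6) are the values of $r[a]\,x[j]-\langle r,\eta_l\rangle$ at the points $x_i$. For the entry $a$ of $b$, they are the values of $-r[a]-\langle r,\eta_l\rangle$. In both cases they lie within $K\delta$ of a constant bounded by $CK$. Since $\eta_l\in Y$, the function $\langle r,\eta_l\rangle$ is a combination of members of $\mathcal V$ with coefficients bounded by $CK$. Hence

$$|r[a]|_{\mathcal V}\le CK,\qquad|r[a]\,x[j]|_{\mathcal V}\le CK\qquad\text{for all }a,j. \tag{8}$$

Split any $f$ into an affine function and a remainder, as in (7). Since $r$ is bounded at the points $x_i$, (8) gives

$$|r[a]\,f|_{\mathcal V}\le CK\,|f|_{\mathcal H}. \tag{9}$$

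We claim that

$$|x[j]|_{\mathcal V}\le CK^{k+1}\quad\text{for all }j. \tag{10}$$

If $L$ is injective, $x[j]$ is an affine function of $r$ with bounded coefficients, and (10) follows from (8).

Otherwise $\|r(x_i)\|\ge1/R$ for all $i$. The unit sphere cannot be covered by $k+1$ sufficiently thin bands around hyperplanes through the origin. So there is a unit vector $u$ such that $\rho:=\langle u,r\rangle$ satisfies $|\rho(x_i)|\ge c$ for all $i$, where $c$ depends only on $q$, $k$ and $R$. The polynomial $\prod_i(1-\rho/\rho(x_i))$ vanishes at every $x_i$. Expanding it, we find that at these points

$$x[j]=\sum_{m=1}^{k+1}\alpha_m\,\rho^m\,x[j],\qquad|\alpha_m|\le C.$$

Repeated use of (9) gives $|\rho^mx[j]|_{\mathcal V}\le(CK)^m$ for $m\ge1$. This proves (10).

Each member $v$ of $\mathcal V$ is an affine function of $r$ with bounded coefficients. By (8) and (10), $|x[j]\,v|_{\mathcal V}\le CK^{k+1}$. It follows that $|x[j]\,f|_{\mathcal V}\le CK^{k+1}|f|_{\mathcal V}$ for every $f$. Since $|1|_{\mathcal V}\le1$, induction on the degree completes the proof. □

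The two lemmas yield the inequality on which Theorems 3.1 and 3.2 rest.

**Proposition 3.6.** *Suppose that H2 holds, and fix $Y$. For almost every $(L,b)$, and for all $k$, $R$ and $\varepsilon$, there is $C$ such that*
$$|\lambda_0|\prod_{j=1}^k\|x_0-x_j\|\le C\Big(\Delta+\Big\|\sum_{i=0}^k\lambda_i\,\Pi_YLx_i\Big\|\Big)^{1-\varepsilon} \tag{11}$$
*for every $R$-admissible configuration and all $\lambda_0,\dots,\lambda_k\in[-1,1]$ with $\sum_i\lambda_i=0$.*

*Proof.* Let $\delta_0$ be the quantity in parentheses in (11). The left side is bounded, so we may assume $\delta_0<1$. Take $\delta\in(\delta_0,1]$.

Every $v\in\mathcal V$ satisfies $|\sum_i\lambda_iv(x_i)|\le\delta$. Therefore

$$\Big|\sum_i\lambda_if(x_i)\Big|\le(k+1)\,\delta\,|f|_{\mathcal V}\quad\text{for all }f. \tag{12}$$

Choose unit vectors $u_j$ with $\langle x_0-x_j,u_j\rangle=\|x_0-x_j\|$, and set

$$P(x):=\prod_{j=1}^k\langle x-x_j,u_j\rangle. \tag{13}$$

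This polynomial has degree $k$ and bounded coefficients. It vanishes at $x_1,\dots,x_k$, and $P(x_0)=\prod_j\|x_0-x_j\|$.

We apply Lemma 3.4 with $\varepsilon/(k(k+1))$ in place of $\varepsilon$, and then Lemma 3.5. This gives $|P|_{\mathcal V}\le C\delta^{-\varepsilon}$. Now take $f=P$ in (12) and let $\delta$ decrease to $\delta_0$. □

Suppose that $k\ge1+\operatorname{rank}\Pi_YL$. The $k+1$ points $\Pi_YLx_i$ are then affinely dependent. We choose $\lambda$ to be an affine dependence with $\max_i|\lambda_i|=1$, and we relabel the points so that $|\lambda_0|=1$. Then (11) implies

$$\min_{i\ne j}\|x_i-x_j\|^{\gamma}\le C\,\Delta, \tag{14}$$

with $\gamma=k/(1-\varepsilon)$. The last auxiliary statement converts this separation property into stability. It is proved in the appendix.

**Proposition 3.7.** *Suppose that H2 holds. Fix $L$, $b$, $Y$, $k$ and a rational number $\gamma\ge1$. The labels (ii)–(v) refer to the statements of Theorem 3.1 with this $\gamma$.*

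*(a) Assume that for each $R$ there is $C$ such that (14) holds for all $R$-admissible configurations. Then, for every $y\in b+Y$, at most $k$ admissible critical points have the same value, and (ii) holds. If $Y=\mathbb R^q$, then (iv) holds as well.*

*(b) For any $y$, (ii) implies (iii). Under H1 it also implies (v).*

*Proof of Theorem 3.1.* Take $Y=\mathbb R^q$, so that $b$ plays no role. Consider the set of those $L$ for which, for some $k\le n+1$ and some $R$, no constant $C$ makes (11) true with $\varepsilon=0$. This set is definable. It is negligible by Proposition 3.6 and Fubini's theorem. Let $\mathcal N$ be its closure, which is negligible by (F2), and let $L\notin\mathcal N$.

Suppose that (i) fails. An affinely dependent family in the range of $L$ has a dependent subfamily with at most $n+2$ members. We thus find distinct admissible critical points $x_0,\dots,x_k$ with the same value, where $1\le k\le n+1$, and an affine dependence $\lambda$ of the $Lx_i$ with $|\lambda_0|=\max_i|\lambda_i|=1$. For large $R$, (11) applies. Its right side vanishes and its left side does not, which is a contradiction.

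Inequality (14) holds with $k=\gamma=n+1$. So (ii)–(v) follow from Proposition 3.7. □

*Proof of Theorem 3.2.* The set $\{(L,y):y\in\Sigma_d(L)\}$ is definable. Let $Y$ be a coordinate subspace of dimension $d$. For almost every $(L,b)$, inequality (14) holds with $k=\gamma=d+1$. By Proposition 3.7(a), $b+Y$ then misses $\Sigma_d(L)$.

Hence, for almost every $L$, all the coordinate projections of $\Sigma_d(L)$ to $\mathbb R^{q-d}$ are negligible. By (F2), $\dim\Sigma_d(L)\le q-d-1$. The matrices for which this bound fails form a negligible definable set, whose closure we add to $\mathcal N$. Proposition 3.7(b) completes the proof of (i).

For (ii), let $\mathcal M$ be the definable set of pairs $(y,x)$ such that $x$ is an admissible local minimizer of $\mathcal E(.,y)$. By Theorem 3.1(ii), its fibers over $y$ are discrete, hence finite. Take a $\mathcal C^m$ cell decomposition of $\mathbb R^q\times\mathbb R^p$ compatible with $\mathcal M$. Over each open cell of $\mathbb R^q$, the set $\mathcal M$ is a finite union of graphs of $\mathcal C^m$ maps, and these maps are minimizer functions. The other cells of $\mathbb R^q$ form a closed negligible set. □

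**Remark 3.** The exponent in (v) governs the speed of descent methods. In the rate theorem of Attouch and Bolte for the proximal algorithm [2], an exponent $\theta\in(1/2,1)$ corresponds to an error $O(N^{-(1-\theta)/(2\theta-1)})$ after $N$ iterations. For $\theta=(n+1)/(n+2)$ this is $O(N^{-1/n})$.

## 4. Objective function involving smooth potentials or a structured operator

We first weaken the assumption of definability.

**Theorem 4.1.** *Suppose that H2 holds. For almost every $L\in\mathbb R^{q\times p}$ and every $y$, statement (i) of Theorem 3.1 holds, and statements (ii)–(iv) hold for every $\gamma>n+1$.*

*Proof.* Statement (i) follows from (11) as in the proof of Theorem 3.1. The other statements become weaker as $\gamma$ increases, so we may assume that $\gamma$ is rational. Take $Y=\mathbb R^q$, $k=n+1$ and $\varepsilon=1-k/\gamma$ in (14), and apply Proposition 3.7. □

In H2, the class $\mathcal C^\infty$ cannot be replaced by $\mathcal C^2$.

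**Example 5.** By Whitney's construction [18], there is $W\in\mathcal C^2(\mathbb R^3)$ whose critical values contain an open interval $J$. After a cutoff and a scaling, we may assume $\|\nabla^2W\|\le1$. For $x=(z,s)\in\mathbb R^3\times\mathbb R$, let $\Phi(x)=z[1]+sW(z)$ if $s\in\{0,1\}$, and $\Phi(x)=+\infty$ otherwise.

The operators $L(z,s)=A(z+sa)$, with $A^TA-I$ positive definite and $a[1]\in J$, form an open subset of $\mathbb R^{3\times4}$. Given one of them, choose $z^*$ with $\nabla W(z^*)=0$ and $W(z^*)=a[1]$. Define $y$ by $2A^T(A(z^*+a)-y)=-e_1$.

The function $\mathcal E(.,y)$ is strictly convex on each of the hyperplanes $s=0$ and $s=1$. Its minimizers there are $(z^*+a,0)$ and $(z^*,1)$, and they have equal values. They are distinct admissible global minimizers with the same image under $L$. Thus statement (i) fails on an open set of operators.

In practice $L$ often has a prescribed structure. Let $\mathcal P$ be a linear space of $q\times p$ matrices. We consider operators $L\in\mathcal P$ with the following property.

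**H3.** *The quadratic forms $x\mapsto(Lx)^TMx$, for $M\in\mathcal P$, have no common zero in $\mathbb C^p\setminus\{0\}$.*

Such an operator is injective, so every point of $\operatorname{dom}\Phi$ is admissible.

**Theorem 4.2.** *Suppose that H2 holds. For almost every $L\in\mathcal P$ satisfying H3, and for every $y$, at most $2^p$ critical points of $\mathcal E(.,y)$ have the same value, and statements (ii)–(iv) of Theorem 3.1 hold for every $\gamma>2^p$. Under H1, statements (ii)–(v) hold with $\gamma=2^p$.*

*Proof.* In (5), let $(M_l)$ be a basis of $\mathcal P$, and take $b_l=0$ and $Y=\mathbb R^q$. Fix $L$ satisfying H3 and the conclusion of Lemma 3.4. Put $Q_l(x)=\langle Lx,M_lx\rangle$ and $k=2^p$.

By H3, $p$ generic real combinations of the $Q_l$ have no common nonzero complex root. By Bézout's theorem, the quotient of $\mathbb R[x]$ by the ideal of the $Q_l$ therefore has dimension at most $2^p$. Let $\mathcal B$ be a list of monomials forming a basis of this quotient. The ideal is homogeneous, so each monomial $f$ of degree $m$ can be written as

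$$f=v+\sum_lh_lQ_l,\qquad v\in\operatorname{span}\mathcal B,\quad\deg h_l\le m-2,$$

with $h_l=0$ if $m<2$.

Consider a $(K,\delta)$-balanced configuration with $K\ge1$. At its points, each $Q_l$ lies within $K\delta$ of an affine function whose coefficients are bounded by $CK$. Substituting this function for $Q_l$ lowers the degree of $h_lQ_l$. Induction on $m$ then gives $|f|_{\mathcal B}\le CK^m$ for $m\le k$.

There are $k+1$ points, and $\mathcal B$ has at most $k$ members. So there is $\lambda\ne0$ with $\sum_i\lambda_iv(x_i)=0$ for all $v\in\mathcal B$. We normalize and relabel so that $|\lambda_0|=\max_i|\lambda_i|=1$. Then (12) holds with $\mathcal B$ in place of $\mathcal V$. Applying it to the polynomial (13) gives

$$\prod_{j=1}^k\|x_0-x_j\|\le CK^k\delta .$$

By Lemma 3.4, whenever $\Delta\le\delta\le1$ we may take $K=C\delta^{-\varepsilon/k}$. This proves (14) with $\gamma=2^p/(1-\varepsilon)$, the case $\Delta>1$ being trivial. We conclude by Proposition 3.7, as in Theorem 4.1. □

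**Example 6.** (a) *Weighted data.* Fix any injective matrix $L_0$, such as the identity or an invertible blur, and let $\mathcal P=\{\operatorname{diag}(w)L_0:w\in\mathbb R^q\}$. The forms in H3 include $w[a]\,(L_0x)[a]^2$ for each $a$, so H3 holds if no weight vanishes. Under H2, almost every choice of weights therefore makes every local minimizer strict and Hölder stable for all data.

Exponential bounds are needed in this setting. For $L_0=I$, the indicator function of $\{0,1\}^p$ yields $2^p$ global minimizers at $y=w/2$. In Example 2, statement (ii) requires $\gamma\ge2^p-1$.

(b) *Periodic convolutions.* Some condition such as H3 is needed. Let $p=q\ge3$, and let $\Phi$ be the indicator function of the circle of signals $x[j]=\cos(2\pi j/p+t)$, $t\in\mathbb R$. For every circulant $L$, the norm $\|Lx\|$ is constant on this circle. At $y=0$, all its points are nonstrict global minimizers.

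## 5. Appendix

**Proof of Lemma 3.4.** We fix integers $k$ and $R$, and we restrict $w$ to the cube $[-R,R]^D$. This suffices, since a configuration for $R$ is also one for any larger $R$. Under H2, it also suffices to treat one value of $\varepsilon$ at a time, taken from a sequence tending to $0$.

We begin with an estimate that is uniform over definable families. Let $(\Phi_a)$ be a definable family of functions $\mathbb R^p\to\mathbb R\cup\{+\infty\}$, all with domain $\operatorname{dom}\Phi$. For $\mathbf a=(a_0,\dots,a_k)$, let $\Delta_{\mathbf a}$ be the defect obtained when the value and the slope at $x_i$ are computed with $\Phi_{a_i}$ in place of $\Phi$. Let $Z(\mathbf a,K,\delta)$ be the set of those $w$ in the cube for which some configuration with $\Delta_{\mathbf a}\le\delta$ is not $(K,\delta)$-balanced.

**Lemma 5.1.** *There is $C$, independent of $\mathbf a$, $K>0$ and $\delta>0$, such that $Z(\mathbf a,K,\delta)$ has measure at most $C/K$.*

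*Proof of Lemma 5.1.* Write $Z=Z(\mathbf a,K,\delta)$. By (F1), for each $w\in Z$ we can select an unbalanced configuration $(y(w);x_0(w),\dots,x_k(w))$ with $\Delta_{\mathbf a}\le\delta$, and the selection can be taken definable jointly in $(\mathbf a,K,\delta,w)$. With $L$ and $b$ given by (5), set

$$u(w):=y(w)-b\in Y,\qquad E_i(w):=\|Lx_i(w)-y(w)\|^2+\Phi_{a_i}(x_i(w)),$$

and

$$F:=\Big(u,\ x_0,\dots,x_k,\ \frac{E_1-E_0}{\delta},\dots,\frac{E_k-E_0}{\delta}\Big).$$

The components of $F$ are bounded independently of $(\mathbf a,K,\delta)$. By (F3), on each line parallel to a coordinate axis they have a uniformly bounded number of intervals of monotonicity. Integrating first along these lines, we obtain

$$\int_Z\sum_l\|\partial_lF(w)\|_1\,dw\le C, \tag{15}$$

where $\|.\|_1$ is the sum of the absolute values of the components.

By (F2), almost every $w\in Z$ has a neighborhood contained in $Z$ on which $F$ and all the $E_i$ are $\mathcal C^1$. At such a point, put $\eta_l:=\partial_lu(w)\in Y$. Separating the variation of $(L,y)$ from that of $x_i$, we find

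$$\partial_lE_i=2\langle Lx_i-y,\;M_lx_i-b_l-\eta_l\rangle+\tau_{il}.$$

Here $\tau_{il}$ is the derivative obtained by moving $x_i$ alone, with $L$ and $y$ frozen. By (4), $|\tau_{il}|\le\delta\|\partial_lx_i\|$.

It follows that any two of the numbers (6) differ by at most $\delta\|\partial_lF\|_1$. Moreover $\|\eta_l\|\le\|\partial_lF\|_1$. The selected configuration is not $(K,\delta)$-balanced, so $\|\partial_lF(w)\|_1>K$ for some $l$. This holds almost everywhere on $Z$, and (15) gives the result. □

We return to Lemma 3.4. Let $Z(K,\delta)$ be the set defined as above with the original defect $\Delta$. Taking $\eta_l=0$ shows that every configuration is $(C/\delta,\delta)$-balanced. So for each $w$ it is enough to deal with sufficiently small $\delta$.

*The case of H1.* Fix an integer $K$. For each $w$, the set $\{\delta>0:w\in Z(K,\delta)\}$ is definable. It therefore either contains or misses an interval $(0,\delta_0)$. In the first case $w\in\liminf_jZ(K,2^{-j})$. By Lemma 5.1 and Fatou's lemma, this last set has measure at most $C/K$. Letting $K\to\infty$, we see that almost every $w$ is in the second case for some $K$. This is the required conclusion with $\varepsilon=0$.

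*The case of H2.* Choose an integer $m>p(k+1)/\varepsilon$. The functions $\Phi_a:=\Psi+P_a\circ T$, where $P_a$ ranges over the polynomials of degree at most $m$ on $\mathbb R^s$, form a definable family.

Given $\delta\in(0,1]$, cover $\{\|x\|\le R\}$ by at most $C\delta^{-p/m}$ open balls of radius $\delta^{1/m}$ centered in that set. To the ball with center $z$, associate the Taylor polynomial $P_a$ of degree $m$ of $g$ at $T(z)$. Since $T$ is locally Lipschitz, $\Phi-\Phi_a=(g-P_a)\circ T$ is bounded by $C\delta$ and is $C\delta$-Lipschitz on that ball.

For each point of a configuration, choose a ball containing it. This determines $\mathbf a$, and there are at most $C\delta^{-p(k+1)/m}$ possible choices. If $\Delta\le\delta$, then $\Delta_{\mathbf a}\le C_1\delta$, where $C_1\ge1$ does not depend on $\delta$. A $(K,C_1\delta)$-balanced configuration is also $(C_1K,\delta)$-balanced. Consequently

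$$Z(C_1K,\delta)\subset\bigcup_{\mathbf a}Z(\mathbf a,K,C_1\delta).$$

Take $K=\delta^{-\varepsilon}$. By Lemma 5.1, the right side has measure at most $C\delta^{\varepsilon-p(k+1)/m}$, which is summable over $\delta=2^{-j}$. By the Borel–Cantelli lemma, almost every $w$ lies outside $Z(C_1\delta^{-\varepsilon},\delta)$ for all small dyadic $\delta$.

For any other small $\delta$, we use the dyadic number in $[\delta,2\delta)$. It shows that every configuration with $\Delta\le\delta$ is $(2C_1\delta^{-\varepsilon},\delta)$-balanced. □

**Proof of Proposition 3.7.** We begin with an observation on curves. A definable curve that tends to $\hat x$ without meeting it can be parametrized near its end so that $\|x(t)-\hat x\|=t$. For small $t>0$ it is $\mathcal C^1$ with monotone coordinates, by (F3). Hence

$$\int_0^t\|x'(s)\|\,ds\le\sqrt p\;t. \tag{16}$$

*Critical points with the same value.* Any $k+1$ distinct admissible critical points with the same value form, for large $R$, an $R$-admissible configuration with $\Delta=0$. This contradicts (14).

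*Statement (ii).* Replace $g$ by its Taylor polynomial of degree $m>\gamma$ at $T(\hat x)$. This gives a definable objective function $\tilde{\mathcal E}$ with slope $\tilde\sigma$. At distance $t$ from $\hat x$, the replacement changes values and slopes by $O(t^m)=o(t^\gamma)$.

Suppose that (ii) fails. Then $(\hat x,0)$ lies in the closure of the definable set

$$\{(x,\kappa):x\in\operatorname{dom}\Phi,\ x\ne\hat x,\ \tilde\sigma(x,y)\le\kappa\|x-\hat x\|^\gamma\}.$$

By (F1), there is a definable curve in $\operatorname{dom}\Phi$ with $\|x(t)-\hat x\|=t$ and $\tilde\sigma(x(t),y)=o(t^\gamma)$. The function $t\mapsto\tilde{\mathcal E}(x(t),y)$ is $\mathcal C^1$ for small $t>0$.

Consider the points $x_i:=x((i+1)t)$, for $i=0,\dots,k$. By (4) and (16), the values of $\tilde{\mathcal E}(.,y)$ at these points differ by $o(t^{\gamma+1})$. Returning to $\mathcal E$, we get $\Delta=o(t^\gamma)$. For a fixed $R$ and all small $t$, the configuration is $R$-admissible. Its points are at mutual distances at least $t$, which contradicts (14).

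*Statement (iv).* There is $C_0$, depending only on $L$ and $R$, such that

$$|\mathcal E(x,\zeta)-\mathcal E(x,\zeta')|\le C_0\|\zeta-\zeta'\|$$

whenever $x\in\operatorname{dom}\Phi$, $\zeta$ and $\zeta'$ have norm at most $R$. The function $V(\zeta):=\mathcal E(\mathcal X(\zeta),\zeta)$ is continuous on $O$. Since $\mathcal X$ is continuous and $\mathcal X(\zeta)$ is a local minimizer, we have, for $\zeta'\in O$ near $\zeta$,

$$V(\zeta')\ge\mathcal E(\mathcal X(\zeta'),\zeta)-C_0\|\zeta'-\zeta\|\ge V(\zeta)-C_0\|\zeta'-\zeta\| .$$

So along any segment in $O$, traversed at unit speed in either direction, the lower right Dini derivative of $V$ is everywhere at least $-C_0$. A continuous function with this property is $C_0$-Lipschitz [16].

Let $z,z'\in O$ and $h:=\|\mathcal X(z')-\mathcal X(z)\|$. Since $h\le2R$, we may assume that $\|z-z'\|\le1/(2R)$. By continuity, there are points $z_i\in[z,z']$ such that $x_i:=\mathcal X(z_i)$ satisfies

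$$\|x_i-\mathcal X(z)\|=ih/k,\qquad i=0,\dots,k.$$

The configuration $(z;x_0,\dots,x_k)$ is $2R$-admissible, and its points are at mutual distances at least $h/k$. By (3) and the Lipschitz bounds above, its defect is at most $(2\|L\|+3C_0)\|z-z'\|$. Now (14) gives $h^\gamma\le C\|z-z'\|$. Part (a) is proved.

*From (ii) to (iii).* We use the penalization argument behind Ekeland's principle [9]. Choose $\rho>0$ such that, on the closed ball $B$ with center $\hat x$ and radius $2\rho$, the point $\hat x$ is a minimizer and (ii) holds. Let $x\in\operatorname{dom}\Phi$ with $0<t:=\|x-\hat x\|\le\rho$, and put $e:=\mathcal E(x,y)-\mathcal E(\hat x,y)\ge0$.

For $\kappa>2e/t$, let $z$ minimize the lower semicontinuous function $\mathcal E(.,y)+\kappa\|.-x\|$ on $B$. Then $\kappa\|z-x\|\le e$, so $\|z-x\|<t/2$. Thus $z$ is interior to $B$ and $\|z-\hat x\|\ge t/2$. It follows that

$$\kappa\ge\sigma(z,y)\ge c\,(t/2)^\gamma.$$

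Letting $\kappa$ decrease to $2e/t$, we obtain $e\ge c\,(t/2)^{\gamma+1}$. This is the growth estimate, and it shows that $\hat x$ is strict.

Let $U$ be the open ball with center $\hat x$ and radius $\rho$, and let $x'$ minimize $\mathcal E(.,y')$ on $\overline U$. Comparing $x'$ with $\hat x$ gives

$$c\,\|x'-\hat x\|^{\gamma+1}\le\mathcal E(x',y)-\mathcal E(\hat x,y)\le2\|L\|\,\|y'-y\|\,\|x'-\hat x\| .$$

For $y'$ near $y$, the point $x'$ therefore lies in $U$ and is a local minimizer. Finally, by (ii) and (3), any critical point $x'\in U$ of $\mathcal E(.,y')$ satisfies

$$c\,\|x'-\hat x\|^\gamma\le\sigma(x',y)\le2\|L\|\,\|y'-y\|.$$

*From (ii) to (v), under H1.* Suppose that (v) fails. By (F1), there is a definable curve with $\|x(t)-\hat x\|=t$ along which

$$f(t):=\mathcal E(x(t),y)-\mathcal E(\hat x,y)\to0,\qquad f(t)\ne0,\qquad s(t):=\sigma(x(t),y)=o\big(|f(t)|^{\gamma/(\gamma+1)}\big).$$

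The function $s$ is definable, nonnegative and tends to $0$, so it is nondecreasing for small $t$. By (4), (16) and (ii),

$$|f(t)|\le\sqrt p\;t\,s(t)\le C\,s(t)^{1+1/\gamma}.$$

This contradicts the choice of the curve. □
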